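\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Menu}{\mathrm{Menu}}

\begin{document}

\title{The Price of Fairness in Hierarchical Scheduling\\ of Malleable Parallel Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Hierarchical schedulers are expected to treat their users fairly and to remain efficient as levels are added. In this paper, we determine how far these goals are compatible for the makespan of $n$ malleable jobs. We assume running times that obey the usual work--span bounds, fractional processors, free reallocation, and completion times counted in quanta. All our lower bounds use jobs that follow Amdahl's law. Call a schedule fair at every level if no subtree could finish sooner by fairly dividing a sibling's processors in place of its own. For every fixed number $K\ge2$ of levels and simultaneously released jobs, we prove that the best such schedule is in the worst case $\Theta((\log n)^{(K-1)/2})$ times longer than the optimum. Thus fairness at every level does not scale, even offline. If fairness is required only between jobs, the dependence on $K$ disappears. We give an envy-free online algorithm and a strategyproof one, both $O(\sqrt{\log n})$-competitive on every hierarchy, provided that each job can foresee its own progress over the next quantum. Both ratios are optimal up to a constant factor, the first among all envy-free schedules and the second among all strategyproof mechanisms without payments.

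\section{Introduction}

Clusters, grids and clouds are commonly managed by a tree of schedulers. The root divides the processors among sites, a site divides its share among groups, and so on down to the jobs. The children of a node usually belong to different owners. Each division must therefore be acceptable as fair, and it is often based on reports that the owners are free to inflate.

Feedback-driven scheduling has been studied mostly with two levels \cite{AHHL,HHL,SCH}. Cao, Sun, Qian and Wu \cite{CSQW} extended it to arbitrary trees. Their algorithm AC-DS adds up processor desires on the way to the root and applies a fair policy, dynamic equi-partitioning (DEQ) \cite{MVZ}, on the way down. With equal quanta, honest feedback and smoothly varying parallelism, it is $O(1)$-competitive for the makespan at any depth. This suggests that fairness, efficiency and scalability can be had together.

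The fairness of DEQ rests on the premise that a job has no use for processors beyond its desire. The premise fails for jobs with diminishing returns, such as those following Amdahl's law. Such a job gains a little from every additional processor, so it envies any wider job that runs beside it and has a reason to pose as one. Plain equi-partitioning (EQUI) has neither defect, but its competitive ratio is $\Theta(\log n/\log\log n)$ \cite{RS}. To our knowledge, no better ratio was known for an envy-free or strategyproof scheduler of such jobs, and no lower bound showed that either property has an unbounded cost.

We determine these costs up to constant factors in the model of Section~2. Our contributions are as follows.
\begin{itemize}
\item We give two hierarchical online algorithms, one envy-free between jobs and one strategyproof for jobs. Both are $O(\sqrt{\log n})$-competitive regardless of the number of levels (Theorem~\ref{th:online}). The schedulers know nothing about the jobs, but each job must be able to compare the offers made to it for the next quantum.
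\item We prove a matching lower bound for selfish Amdahl jobs. It holds at every Bayes--Nash equilibrium of every mechanism without payments, even a randomized one with clairvoyant jobs (Theorem~\ref{th:sp}).
\item We prove that fairness between siblings at each of $K$ levels costs a factor $\Theta((\log n)^{(K-1)/2})$, for fixed $K$ and simultaneous release (Theorems~\ref{th:up} and~\ref{th:low}). The upper bound is offline. The lower bound uses Amdahl jobs and allows arbitrary time-varying allocations.
\end{itemize}

Section~2 defines the model. Section~3 presents and analyzes the online algorithms. Section~4 treats fairness at every level. Section~5 reviews related work, and Section~6 concludes.

\section{Hierarchical Scheduling Model}

There are $P$ processors and $n$ jobs. The jobs are the leaves of a rooted tree with $K$ levels, counting both the root and the leaves. Time is divided into quanta of length $1$, and jobs are released at integer times. Logarithms are to base $2$.

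A job is a finite sequence of phases. A phase has work $w>0$ and span $l>0$, and takes time $T(a)$ on $a>0$ processors, where $T$ is non-increasing and
\begin{equation}\label{eq:brent}
\max\{l,\,w/a\}\;\le\;T(a)\;\le\;l+w/a .
\end{equation}
These are the classical bounds for greedy execution \cite{Graham,Brent}. A fraction of a phase has the same fraction of its work, span and running time, so by summation (\ref{eq:brent}) holds for every contiguous part of a job. The left side of (\ref{eq:brent}) is the job model of \cite{CSQW}. An \emph{Amdahl job} has a single phase with $T(a)=l+w/a$. It models a program whose sequential and parallel sections alternate much faster than processors are reassigned. Our upper bounds hold for all jobs satisfying (\ref{eq:brent}). We claim no lower bound for systems restricted to its left side.

A \emph{share} is a non-negative step function $A(t)$, the number of processors held at time $t$. The root has the share $P$, and every internal node divides its share $A$ into shares $A_u$ of its children with $\sum_u A_u\le A$. As in the analysis of \cite{CSQW}, processors may be fractional, and reallocation and messages take no time. Shares may change within a quantum.

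Let $C(J,A)$ be the completion time of job $J$ on share $A$, rounded up to an integer, or $\infty$ if $J$ does not complete. The makespan $M$ is the largest completion time. Let $W$ be the total work, $l_{\max}$ the largest span of a job and $r_{\max}$ the last release time. The optimal makespan, with no fairness constraint, satisfies
\begin{equation}\label{eq:opt}
M^*\ge\max\{1,\;r_{\max},\;l_{\max},\;W/P\}.
\end{equation}
If all jobs are released at time $0$, constant shares proportional to work give $M^*\le\lceil l_{\max}+W/P\rceil$.

A schedule is \emph{envy-free} \cite{Foley} if $C(J,A_J)\le C(J,A_{J'})$ for all jobs $J,J'$. An algorithm that consults the jobs is \emph{strategyproof} if, on every input, no job can reduce its completion time by deviating from the protocol while the others follow it. There are no payments, and the result of a finished job cannot be withheld.

To define fairness between subtrees, we let a subtree value a share by the time in which it can finish fairly. For a job, put $F(J,A)=C(J,A)$. A division at an internal node $v$ is \emph{fair} if
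\[
F(u,A_u)\le F(u,A_{u'})\qquad\text{for all children }u,u'\text{ of }v .
\]
Let $F(v,A)$ be the minimum of $\max_u F(u,A_u)$ over the fair divisions of $A$. The minimum exists, since equal division is fair and all values are integers or $\infty$. Enlarging $A$ cannot increase $F(v,A)$. A schedule is \emph{fair at every level} if all its divisions are fair. By induction, the best such schedule has makespan $F(\mathrm{root},P)$. For $K=2$ this notion is envy-freeness.

\section{Scalable Algorithms for Fairness Between Jobs}

Our algorithms consist of a job-level scheduler, an allocation policy and an aggregation scheme. They share one idea: a job may double its number of processors, but it then holds them for slightly less time.

\subsection{A Menu-Driven Scheduler}

A \emph{slot} of width $a$ and duration $d\le1$ provides $a$ processors for a total time $d$ within a quantum. Its \emph{area} is $ad$. The progress of a job over the quantum does not depend on where its slot is placed.

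Let $s\ge4$ be an integer and let $b=P/2^i$ for an integer $i\ge3$. Then $\Menu(b,s)$ consists of the slots $k=0,1,\dots$ with
\[
\text{width }a_k=2^kb\le P/4\qquad\text{and duration }d_k=(1-1/s)^k .
\]
Slots with $k\ge1$ are called \emph{upgrades}. The area increases with $k$.

A job requests its \emph{best} slot, which is the one that advances it furthest, with ties broken towards smaller $k$. We assume that the job can identify this slot, and this is the only foresight we use. Its \emph{desire} is the area of the best slot if that slot is an upgrade, and $0$ otherwise.

\subsection{Two Processor Allocation Policies}

For $m\ge1$, let $b(m)$ be the largest number of the form $P/2^i$ not exceeding $P/(8m\log^2(2m))$, and let
\[
s(m)=\bigl\lceil\sqrt{\log m}+2\log\log(2m)\bigr\rceil+7,\qquad \psi(m)=m\,2^{-\sqrt{\log m}} .
\]
Both $s$ and $\psi$ are non-decreasing on the positive integers. Grouping $m$ by powers of two gives the first of the following inequalities, and substitution gives the second:
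\begin{equation}\label{eq:bs}
\sum_{m\ge1}b(m)\le\frac P8\sum_{i\ge1}\frac1{i^2}<\frac P4,\qquad\qquad \frac{2^{s(m)}b(m)}4\ge\frac{2P}{\psi(m)} .
\end{equation}
A job is \emph{active} if it is released and unfinished. At the start of a quantum with $m$ active jobs, the two algorithms proceed as follows.

\medskip\noindent\textbf{Algorithm Menu-EF.} Set $b=b(m)$ and offer $\Menu(b,s(m))$ to all active jobs. While the total desire exceeds $P/2$, halve $b$ and ask again. Then grant every request.

\medskip\noindent\textbf{Algorithm Menu-SP.} Order the jobs from left to right in the tree, and offer $\Menu(b(j),s(j))$ to the $j$-th active job. Grant its request if the total desire of its predecessors is at most $P/4$. Otherwise give it slot $0$ of its menu.

\medskip
The loop in Menu-EF ends, because the largest area on the menu tends to $0$ with $b$. In both algorithms the granted upgrades have total area at most $P/2$, and the other granted slots have total area at most $P/4$.

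\subsection{A Desire Aggregation Scheme}

The granted slots are placed by McNaughton's wrap-around rule \cite{McN}. Lay them end to end in order of decreasing width, cut the sequence into lanes of length $1$, and run the lanes side by side. The two pieces of a cut slot do not overlap in time, as its duration is at most $1$. The first lane has width at most $P/4$, and the width of each further lane is at most the area of the slots in the previous lane. Hence $P/4+3P/4$ processors suffice.

All of this needs only sums and prefix sums over the leaves. Each node reports the sum of its children's values, as in \cite{CSQW}, and on the way down it tells each child the total to its left. One pass gives the number and the ranks of the active jobs. One pass per offer handles the desires. A last pass, over the total granted duration of each width, gives every slot its position. Thus a node talks only to its parent and children, and the schedule does not depend on $K$.

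\subsection{Performance Analysis}

We first show what a job reveals by choosing its best slot.

\begin{lemma}\label{lem:menu}
Suppose that the best slot of a job in $\Menu(b,s)$ is slot $k$, and that the part of the job executed in it has work $w$ and span $l$.
\begin{enumerate}
\item[(a)] If $k\ge1$, then $a_kd_k\le 2sw$.
\item[(b)] The job completes, or $l\ge1/16$, or $w\ge P/(32s)$, or its desire is at least $2^sb/4$.
\item[(c)] In its best slot of $\Menu(b/2,s)$, the job would execute work at least $w/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the executed part, let $T_S$ be its running time, and write $a=a_k$. Then $\max\{l,w/a\}\le T_S(a)\le d_k$.

(a) By the tie-breaking rule, slot $k-1$ does not suffice for $S$. Hence $d_{k-1}<T_S(a/2)\le d_k+2w/a$. Since $d_{k-1}-d_k\ge d_k/s$, the claim follows.

(b) Recall that $(1-1/s)^s\ge1/4$. If $k>s$, the desire is at least $a_sd_s\ge2^sb/4$. Otherwise $d_k\ge1/4$. If $k$ is the last slot, then $k\ge1$ and $a=P/4$, so (a) gives $w\ge P/(32s)$. If it is not the last slot and the job does not complete, then $T_S(2a)\ge d_{k+1}$, because slot $k+1$ takes the job no further. Therefore
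\[
\tfrac34d_k\le d_{k+1}\le l+\frac{w}{2a}\le l+\tfrac12d_k ,
\]
and $l\ge d_k/4\ge1/16$.

(c) The new menu contains a slot of width $a/2$ and duration $d_k$. If it suffices for $S$, we are done. Otherwise it is fully used on a prefix of $S$ with work $w'$ and span $l'$, and
\[
l'+(w-w')/a\le T_S(a)\le d_k\le l'+2w'/a .
\]
So $w'\ge w/3$, and the best slot goes at least as far.
\end{proof}

\begin{theorem}\label{th:online}
Suppose that jobs satisfy (\ref{eq:brent}) and can identify their best slots. Then Menu-EF is envy-free and Menu-SP is strategyproof. On every hierarchy and for arbitrary release times, both achieve
\[
M\le r_{\max}+32\,s(n)\,\frac WP+\bigl(2\sqrt{\log n}+1\bigr)(32\,l_{\max}+2),
\]
and hence, by (\ref{eq:opt}), both are $O(\sqrt{\log n})$-competitive.
\end{theorem}

\begin{proof}
If two copies of a job receive the same slot, the one that starts further along ends at least as far along. By induction, a job that always takes its best available slot is never behind, at the end of a quantum, a copy that takes other slots or none from the same sets. Under Menu-EF, the slot of every other job lies on the job's own menu, so there is no envy. Under Menu-SP, the slots available to a job are determined by its predecessors, whose requests and progress do not depend on it. So no deviation helps.

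Call a quantum \emph{productive} if work at least $P/(32s(n))$ is executed in it. There are at most $32s(n)W/P$ productive quanta.

If Menu-EF halves $b$, then by Lemma~\ref{lem:menu}(a) the jobs would have executed work more than $P/(4s(n))$ on the last rejected menu. By Lemma~\ref{lem:menu}(c), they execute at least a third of this. If Menu-SP restricts some job to slot $0$, the granted upgrades have area more than $P/4$, and the work exceeds $P/(8s(n))$. In both cases the quantum is productive.

Consider an unproductive quantum with at most $m$ active jobs. Every job receives its best slot of $\Menu(b(j),s(j))$ for some $j\le m$. Call a job \emph{stalled} if it neither completes nor executes span at least $1/16$. By Lemma~\ref{lem:menu}(b) and (\ref{eq:bs}), a stalled job holds an upgrade of area at least $2P/\psi(m)$. So at most $\psi(m)/4$ jobs are stalled.

Group the unproductive quanta after $r_{\max}$ into epochs of $2\lfloor16l_{\max}\rfloor+2$ quanta each. Suppose that an epoch starts with $m$ active jobs and ends with $m'$. A surviving job is stalled in more than half of the quanta of the epoch, so $m'\le\psi(m)/2$. Either $m'=0$, or
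\[
\log m'\le\log m-\sqrt{\log m}-1,\qquad\text{and so}\qquad\sqrt{\log m'}\le\sqrt{\log m}-\tfrac12 .
\]
Thus no job survives $\lfloor2\sqrt{\log n}\rfloor+1$ epochs. Adding the three contributions proves the bound.
\end{proof}

\subsection{A Matching Lower Bound for Selfish Jobs}

Now consider any mechanism without payments. It may be centralized and randomized, and it may exchange arbitrary messages with the jobs. It learns about a job only from that job's messages and completion. Each job knows itself completely and minimizes its expected completion time. The following result covers strategyproof algorithms as a special case.

\begin{theorem}\label{th:sp}
Let $G\ge2$ be an integer. There is a distribution of $n=2^G-1$ independent Amdahl jobs, released at time $0$, such that at every Bayes--Nash equilibrium of every such mechanism, some job set in the support has $\mathbf E[M]\ge\frac1{10}\sqrt G\cdot M^*$.
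\end{theorem}

\begin{proof}
All jobs have span $l=G$. For $1\le g\le G$, let $n_g=2^{G-g}$. A job has type $g$ with probability $n_g/n$, and its work is then $w_g=Pl/(Gn_g)$.

Suppose that a job of type $g\ge2$ finishes on a share $A$ at exact time $t$, and let $X=\int_0^tA$. Put $w=w_{g-1}=w_g/2$. The completed fraction of the job grows at rate $\rho=A/(lA+2w)$, so $\int_0^t\rho=1$ and $\int_0^t\rho\,(lA+w)\le X$. On the same share, type $g-1$ advances at rate $\rho'=\rho+\rho w/(lA+w)$. The Cauchy--Schwarz inequality gives $\int_0^t\rho'\ge1+w/X$. Since $\rho'\le1/l$, type $g-1$ finishes by time $t-lw_{g-1}/X$.

Let $C_g$ and $X_g$ be the expected completion time and consumed area of a uniformly chosen job, given that it has type $g$. A job of type $g-1$ can send the messages of type $g$ until it finishes. As the types are independent, it then receives the share of type $g$. This deviation is not profitable, so Jensen's inequality gives
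\begin{equation}\label{eq:chain}
C_{g-1}\le C_g-l\,w_{g-1}/X_g+1 ,
\end{equation}
where the last term accounts for rounding.

Suppose that $\mathbf E[M]\le cM^*$ for every job set, where $c\ge1$. The expected total work is $Pl$, and it is at most $Pl+P$ given that one specified job has type $G$. In both cases $\mathbf E[M^*]\le2l+2\le3l$. Hence $C_G\le3cl$ and $\sum_gn_gX_g\le3clP$. Summing (\ref{eq:chain}) gives $\sum_{g\ge2}w_{g-1}/X_g\le4c$. By Cauchy--Schwarz,
\[
12c^2lP\ge\Bigl(\sum_{g=2}^G\sqrt{n_gw_{g-1}}\Bigr)^2=\frac{(G-1)^2Pl}{2G}\ge\frac{GPl}8 ,
\]
so $c\ge\sqrt{G/96}>\sqrt G/10$.
\end{proof}

\section{Fairness at Every Level}

In this section all jobs are released at time $0$, and $H=K-1$ is the height of the tree. We first construct fair schedules, and then show that they are optimal up to a factor depending only on $K$.

\subsection{An Upper Bound}

\begin{theorem}\label{th:up}
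Suppose that jobs satisfy (\ref{eq:brent}) and every node has at most $\Delta$ children. With $G=\lfloor\log\Delta\rfloor+1$, there is a schedule that is fair at every level and has makespan at most $3\cdot10^HG^{H/2}M^*$.
\end{theorem}

\begin{proof}
Write $l=l_{\max}$ and
\[
\sigma_k(\omega)=10^k\min\bigl\{G^k\omega,\ \omega+\sqrt{G^kl\omega}\bigr\}.
\]
Let $v$ have height at most $k$, total work $w_v$ and largest span $l_v$. We claim that if $A$ equals $a$ from time $t$ to time $t'=t+l_v+\sigma_k(w_v/a)$, then $F(v,A)\le\lceil t'\rceil$. The theorem follows from the claim at the root and (\ref{eq:opt}). For a job, the claim follows from (\ref{eq:brent}).

For an internal node, put $\omega=w_v/a$ and sort the works of the children as $w_1\ge w_2\ge\cdots$. Group $i\ge0$ consists of the children with ranks in $[2^i,2^{i+1})$, so there are at most $G$ groups. Let $\omega_i=2^iw_{2^i}/a$. Since the works are sorted, $\sum_i\omega_i\le2\omega$.

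Given parameters $x_i\in(0,1]$ and $e_i\ge0$, put $z_i=\sigma_{k-1}(4\omega_i/x_i)$. Let \emph{offer} $i$ be the share of width $x_ia/2^{i+2}$ on $[t_i,\,t_i+l_v+z_i]$. The offer with the largest index starts at $t$, and $t_{i-1}=t_i+z_i+e_i$. Each child receives its own copy of the offer that minimizes its value of $F$, with ties broken towards the earliest offer. No child then envies another.

By induction, a child $u$ of group $i$ has $F\le\lceil t_i+l_u+z_i\rceil$ on offer $i$. A later offer starts no earlier than $t_i+z_i$, so it cannot do better. Hence offer $i$ is chosen only by groups $0,\dots,i$, and its copies have total width at most $x_ia/2$. All offers end by $t+l_v+\sum_i(z_i+e_i)$. It remains to choose parameters for which the copies fit, and we do so in two ways.

First take $x_i=\omega_i/(2\omega)$ and $e_i=0$. The copies fit since $\sum_ix_i\le1$, and $\sum_iz_i\le G\sigma_{k-1}(8\omega)\le10^kG^k\omega$.

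Second take $x_i=\min\{1,\sqrt{G^{k-1}\omega_i/l}\}$ and $e_i=lx_i$. If $i$ and $j$ are the earliest and latest offers running at some instant and $j<i$, then
\[
t_i+z_i+l\sum_{j<m\le i}x_m\le t_j\le t_i+l+z_i .
\]
So the running offers have $\sum x_m\le2$, and the copies fit. Using the first term of $\sigma_{k-1}$ when $x_i<1$ and the second when $x_i=1$, we get $z_i+e_i\le5\cdot10^{k-1}(\omega_i+\sqrt{G^{k-1}l\omega_i})$. By Cauchy--Schwarz, these sum to at most $10^k(\omega+\sqrt{G^kl\omega})$. The better of the two choices proves the claim.
\end{proof}

\subsection{A Recursive Job Set}

Fix $H$, let $G$ be a large integer, and put $R=G^{H/2}$ and $N=l=R^4$. All jobs are Amdahl jobs of span $l$, and the root has height $H$ and total work $Pl$. Every internal node has $G$ \emph{classes} of children. Class $g$ contains $N_g=N2^{G-g}$ children, and each such child $u$ carries the fraction $\pi_u=1/(GN_g)$ of the node's work. We call $\pi_u$ the \emph{weight} of $u$ and write $g(u)$ for its class. We have $\log n\le H(G+2H\log G)=O(G)$ and $M^*\le2l$.

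From now on we measure time in units of $l$, so that a quantum has length $1/l$, and $\lceil t\rceil$ denotes rounding up to a quantum boundary. We describe the share $A$ of a node $v$ by its normalization $y=lA/w_v$. In these units:
\begin{itemize}
\item a job advances at rate $y/(1+y)<1$, and completes when the integral of this rate reaches $1$;
\item the value $F(v,A)$ depends only on $y$ and the height $k$ of $v$, and we write it as $F_k(y)$;
\item a division is feasible if $\sum_u\pi_uy_u\le y$;
\item to a child of class $g$, the share of a sibling $u$ is worth $F_{k-1}(2^{g(u)-g}y_u)$.
\end{itemize}
To discount periods in which a share is nearly empty, we define
\[
\mu_k(y;t,t')=\int_t^{t'}\min\{1,\,2G^ky\}\;\le\;t'-t .
\]

To prove that a subtree envies a sibling, we must show that it could use the sibling's share \emph{fairly}, whatever the shape of that share. The next lemma does this. It first brings all jobs close to completion, each running for a fraction $\delta$ of the time, and then finishes the classes one by one. We use the convention $0/0=0$.

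\begin{lemma}\label{lem:hold}
Let $\delta$ be a step function on $[0,t]$ with values in $\{0\}\cup[1/N,1]$ and $\int_0^t\delta\le1$. Suppose that
\[
1-\int_0^t\delta+\int_0^t\frac{\delta^2}y\le q\qquad\text{and}\qquad\mu_k(y;t,t')\ge3(6G)^kq .
\]
Then $F_k(y)\le\lceil t'\rceil$.
\end{lemma}

\begin{proof}
Let $k=0$. Where $\delta>0$, we have $y/(1+y)\ge\delta y/(\delta+y)\ge\delta-\delta^2/y$, so the progress by time $t$ is at least $1-q$. Since $y/(1+y)\ge\frac13\min\{1,2y\}$, the rest is done by time $t'$.

Let $k\ge1$. Cut $[0,t]$ into intervals on which $y$ and $\delta$ are constant. Cut $(t,t']$ into $G$ consecutive windows of equal $\mu_k$-measure. Define offer $g$, normalized for a child of class $g$, as follows. In each interval with $\delta>0$, it equals $y/(3\delta)$ for a fraction $\delta$ of the interval. In window $g$ it equals $Gy/2$. Elsewhere it is $0$.

The value of an offer to a child does not depend on where these fractions are placed within their intervals. Indeed, an offer is positive for total time at most $1$ before $t$, so no job can finish on it by then. Two placements are related by an order-preserving and length-preserving map between their supports, which is the identity after $t$. This map preserves the completion times of jobs and carries divisions to divisions. By induction on the height, it preserves fairness and all values of $F$.

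Apply the induction hypothesis to offer $g$, taking for $\delta$ the indicator of its support in $[0,t]$. The first condition holds with $3q$ in place of $q$. The $\mu_{k-1}$-measure of the offer over window $g$ is at least
\[
\frac{\mu_k(y;t,t')}{2G}\ge3(6G)^{k-1}\cdot3q .
\]
So a child of class $g$ can finish on offer $g$ by the rounded end of window $g$. It cannot do better on a later offer, which is positive for total time at most $1$ before its own window.

Give each child a copy of its best offer, with ties broken towards the smallest index. This division is fair, and all children finish by $\lceil t'\rceil$. It remains to check that it is feasible. Offer $g$ is chosen only by classes $g,\dots,G$, hence by fewer than $2N_g$ children. In window $g$, their copies use at most $2N_g\cdot\frac1{GN_g}\cdot\frac{Gy}2=y$. In an interval with $\delta>0$, the wrap-around rule packs them into $2N_g\delta+1\le3N_g\delta$ lanes or fewer. These lanes use at most $3N_g\delta\cdot\frac1{GN_g}\cdot\frac y{3\delta}=y/G$, so the $G$ offers together use at most $y$.
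\end{proof}

\subsection{A Matching Lower Bound}

The next lemma is a partial converse. Every share on which a subtree can finish fairly has an initial part as in Lemma~\ref{lem:hold}, followed by a long final part. The guaranteed length of the final part gains a factor of order $G$ with each level.

\begin{lemma}\label{lem:tail}
For $0\le k\le H$ there are constants $c_k>0$ and $p_k\ge1$, independent of $G$, such that the following holds for all sufficiently large $G$. Suppose that
\[
F_k(y)\le f\le R\qquad\text{and}\qquad\int_0^fy\le X\le2^{H-k}R .
\]
Then there are $t\le f$, $\lambda\ge1$ and a step function $\delta:[0,t]\to[0,1]$ with
\[
\int_0^t\delta=1,\qquad\int_0^t\frac{\delta^2}y\le\frac{(2\lambda)^{p_k}}X,\qquad\mu_k(y;t,f)\ge\frac{c_k\lambda G^k}X .
\]
\end{lemma}

\begin{proof}
Let $k=0$. Let $t^*\le f$ be the exact finishing time, let $\rho=y/(1+y)$, and let $e=\int_0^{t^*}\rho/(1+y)$. Since $\int_0^{t^*}\rho=1$ and $\int_0^{t^*}\rho\,(1+y)\le X$, Cauchy--Schwarz gives $\lambda:=eX\ge1$. Put $\delta=\min\{1,2y\}$. Checking the cases $y\le1/2$ and $y\ge1/2$ shows that
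\[
\delta\ge\rho+\frac\rho{1+y}\qquad\text{and}\qquad\frac{\delta^2}y\le\frac{9\rho}{1+y}.
\]
Choose $t\le t^*$ with $\int_0^t\delta=1$. Then $\mu_0(y;t,f)\ge e=\lambda/X$ and $\int_0^t\delta^2/y\le9\lambda/X$. So $c_0=1$ and $p_0=4$ suffice.

Let $k\ge1$, and write $c=c_{k-1}$ and $p=p_{k-1}$. The constants implied below depend only on $k$ and $H$. Take a fair division $(y_u)$ that attains $F_k(y)$. Let $D_g$ be the largest value of $F_{k-1}(y_u)$ in classes $1,\dots,g$, so that $D_1\le\dots\le D_G\le f$.

\emph{Step 1: selecting similar children.} By Markov's inequality, the children with $\int_0^fy_u\le2X$ have total weight at least $1/2$. Apply the induction hypothesis to each of them, with $D_{g(u)}$ and $2X$ in place of $f$ and $X$, to obtain $t_u$, $\lambda_u$ and $\delta_u$. Since $\sum_{i\ge1}1/(4i^2)<1/2$, there is an integer $i\ge1$ such that the set $U$ of those with $2^{i-1}\le\lambda_u<2^i$ has weight $\varphi\ge1/(4i^2)$. Put
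\[
Q=\frac{4^{ip}}X,\qquad\gamma=\frac{c\,2^iG^{k-1}}{12X}.
\]
Every $u\in U$ satisfies
\begin{equation}\label{eq:U}
\int_0^{t_u}\frac{\delta_u^2}{y_u}\le Q,\qquad\mu_{k-1}(y_u;t_u,D_{g(u)})\ge3\gamma .
\end{equation}
In particular $3\gamma\le R$, so $i=O(\log G)$.

\emph{Step 2: fairness separates the classes.} Let $j$ be the least positive integer with $3(6G)^{k-1}Q/2^j\le\gamma/2$. The factors $X$ and $G^{k-1}$ cancel, so $j=O(i)$. As $\gamma=\Omega(G^{k-1}/R)$ and $N=l=R^4$, for large $G$ we also have
\[
3(6G)^{k-1}R/N\le\gamma/2\qquad\text{and}\qquad1/l\le\gamma .
\]

Take $u\in U$ of class $g>j$, and choose $t_u'$ with $\mu_{k-1}(y_u;t_u,t_u')=\gamma$. Replace the values of $\delta_u$ below $1/N$ by $0$, which lowers its integral by at most $R/N$. Lemma~\ref{lem:hold} now applies to the share $2^jy_u$ with $q=R/N+Q/2^j$, and it gives $F_{k-1}(2^jy_u)\le t_u'+1/l$.

A child of class at most $g-j$ sees the share of $u$ as at least $2^jy_u$, and does not envy it. Hence $D_{g-j}\le t_u'+1/l$. By (\ref{eq:U}),
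\[
\mu_{k-1}(y_u;D_{g-j},D_g)\ge3\gamma-\gamma-1/l\ge\gamma .
\]
Let $\varphi_g$ be the fraction of class $g$ that lies in $U$, so that $\sum_g\varphi_g=G\varphi$. By feasibility, $Gy$ is at least the average of $y_u$ over any one class. Since $\min\{1,\cdot\}$ is concave and non-decreasing,
\begin{equation}\label{eq:sep}
\mu_k(y;D_{g-j},D_g)\ge\varphi_g\gamma\qquad\text{for all }g>j .
\end{equation}

\emph{Step 3: the final part.} Let $h$ be the least index with $\sum_{g\le h}\varphi_g\ge G\varphi/2$, and put $t=D_h$ and $\lambda=2^{i/2}$. Since $j/\varphi=O(\log^3G)$, for large $G$ we have
\[
\sum_{g\ge h+j}\varphi_g\ge G\varphi/2-j\ge G\varphi/4 .
\]
The intervals $(D_{g-j},D_g]$ with $g\ge h+j$ lie in $(t,f]$ and cover each point at most $j$ times. Summing (\ref{eq:sep}) gives
\[
\mu_k(y;t,f)\ge\frac{G\varphi\gamma}{4j}=\Omega\Bigl(\frac{2^i}{i^3}\Bigr)\frac{G^k}X\ge\frac{c_k\lambda G^k}X
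\]
for a suitable constant $c_k>0$.

\emph{Step 4: the initial part.} Let $U'$ consist of the members of $U$ in classes $1,\dots,h$. Its weight is $\varphi'\ge\varphi/2$, and $t_u\le t$ for all $u\in U'$. Extend the original functions $\delta_u$ by zero to $[0,t]$, and put $\delta=\sum_{u\in U'}\pi_u\delta_u/\varphi'$. Then $0\le\delta\le1$ and $\int_0^t\delta=1$. Cauchy--Schwarz and feasibility give
\[
\Bigl(\sum_{u\in U'}\pi_u\delta_u\Bigr)^2\le y\sum_{u\in U'}\pi_u\frac{\delta_u^2}{y_u}.
\]
By (\ref{eq:U}), $\int_0^t\delta^2/y\le Q/\varphi'\le8i^24^{ip}/X$. This is at most $(2\lambda)^{p_k}/X$ for a suitable constant $p_k$.
\end{proof}

\begin{theorem}\label{th:low}
For every fixed $K\ge2$ and all sufficiently large $n$, there is a hierarchy with $K$ levels and at most $n$ Amdahl jobs, released at time $0$, on which every schedule that is fair at every level has makespan $\Omega((\log n)^{(K-1)/2})\cdot M^*$.
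\end{theorem}

\begin{proof}
Take the largest $G$ for which the job set of Section~4.2 has at most $n$ jobs, so that $G=\Theta(\log n)$. In our units the root has the share $y=1$, and $M^*\le2$. Let $f=F_H(1)$. If $f\le R$, then Lemma~\ref{lem:tail} with $X=f$ gives
\[
f\ge\mu_H(1;t,f)\ge c_HG^H/f .
\]
In all cases, therefore, $f\ge\min\{1,\sqrt{c_H}\}\,G^{H/2}$.
\end{proof}

Since $\Delta\le n$, Theorems~\ref{th:up} and~\ref{th:low} match. The case $K=2$ of Theorem~\ref{th:low} is a lower bound for envy-free schedules.

\begin{corollary}
For fixed $K\ge2$ and at most $n$ simultaneously released jobs satisfying (\ref{eq:brent}), the worst-case ratio between the best makespan that is fair at every level and the optimal makespan is $\Theta((\log n)^{(K-1)/2})$. Moreover, the competitive ratio of Menu-EF is optimal up to a constant factor among all envy-free algorithms, including offline ones.
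\end{corollary}

\section{Related Work}

\emph{Adaptive Scheduling.} DEQ is due to McCann et al.\ \cite{MVZ}. Brecht et al.\ \cite{BDG} showed that it is $2$-competitive for the makespan when the instantaneous parallelism of each job is known. History-based feedback was developed in \cite{AHHL,HHL,SCH}. It was extended to hierarchies by Cao et al.\ \cite{CSQW} for the makespan, and by Sun et al.\ \cite{SHC} for the response time of job sets. These results take feedback to be honest and do not require envy-freeness under diminishing returns, so our lower bounds do not contradict them.

\emph{Non-clairvoyant Scheduling.} Phases with general speedup functions were introduced by Edmonds et al.\ \cite{ECBD}. Robert and Schabanel \cite{RS} proved that EQUI is $(1+o(1))\ln n/\ln\ln n$-competitive for the makespan of a batch, and that this order is optimal without feedback. Our analysis in Theorem~\ref{th:online} adapts their division of time into periods that execute much work and periods that eliminate most jobs. The menus are what allow an epoch to shrink the job count $m$ by a factor $2^{\sqrt{\log m}}$.

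\emph{Fair Allocation.} Dominant resource fairness \cite{DRF} and its hierarchical version \cite{HDRF} address fairness and incentives for users with fixed resource ratios. Narayana and Kash \cite{NK} consider such users with finite amounts of work, and Zahedi et al.\ \cite{ZLL} design a processor market for Amdahl utilities. Cohen et al.\ \cite{CFFKO} bound the price of envy-freeness for the makespan in a different setting, where the agents are unrelated machines and payments are allowed.

\emph{Mechanism Design.} The use of degraded service in place of money appears in \cite{HR,CGG}, and Menu-SP applies it within a serial dictatorship. Summing incentive constraints along a chain of types, as in (\ref{eq:chain}), is a standard method \cite{Myerson}. McAfee and McMillan \cite{MM} showed that the cost of private information accumulates along a chain of managers. Theorem~\ref{th:low} is similar in spirit, although it involves neither money nor private information.

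\section{Conclusions}

We have determined the cost of fairness for the makespan of malleable jobs that obey the work--span bounds. Envy-freeness between jobs and strategyproofness each cost $\Theta(\sqrt{\log n})$ at any depth, and each can be achieved online when jobs foresee one quantum. Fairness between siblings costs a further factor of order $\sqrt{\log n}$ for each added level, for any fixed depth and simultaneous release. It remains open whether one $O(\sqrt{\log n})$-competitive algorithm can be both envy-free and strategyproof. The price of fairness when $K$ grows with $n$, and the effect of selfish intermediate schedulers, are also open.

\end{document}
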